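# Structured Perceptron with Invalid Updates: Convergence is Undecidable on Beam-Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The violation-fixing perceptron converges with inexact search whenever the data are beam separable, while the standard update can fail with inexact search. The known example of this failure is not beam separable, however, so it does not compare the two methods under the same assumption. We ask when the standard update converges on beam-separable data, and show that the question is undecidable. This holds for greedy search with an ordinary bigram tagger with two tags, on data where early update converges within 8 updates. It also holds for every beam width, with or without dynamic programming, on a single training sentence. In both cases the perceptron starts from zero weights and simulates a universal machine. For general features we find a sharp threshold: one update suffices if the ratio of margin to diameter exceeds $1/\sqrt2$, and convergence is undecidable at ratios arbitrarily close to this value from below.

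## 1 Introduction

The structured perceptron (Collins, 2002) is often trained with greedy or beam search, where its original convergence proof does not apply. Huang, Fayong and Guo (2012) showed that the proof survives if every update is *valid*, meaning that the wrong hypothesis scores at least as high as the correct one. Early update (Collins and Roark, 2004) and max-violation update are valid, and they converge on *beam-separable* data, where some model ranks each correct prefix above all other prefixes of the same length. The standard update on complete sequences can be invalid, and Huang et al. give an example on which it never converges.

These two results change both the update and the assumption. In the example, no model makes greedy search strictly prefer the correct tags, so the guarantee for early update does not cover it either. This leaves a basic question: *if we grant the standard update the same assumption as the valid methods, when does it converge?* One might hope that it always does, or that some stronger separability condition describes when it does.

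We show that neither is true. Our contributions are as follows:

- We give two beam-separable sentences of four words on which the standard update errs forever (Section 3).
- We prove that its convergence with greedy search is undecidable for a two-tag bigram tagger with a fixed vocabulary. The task is only to copy the first tag to the rest of the sentence, and early update learns it within 8 updates (Section 4).
- We prove undecidability for every beam width, with or without state merging. The data consist of one sentence, so shuffling cannot help, and the result extends to averaged weights (Section 5).
- We show that a large margin restores convergence only when it makes the problem trivial, and observe that convergence of the valid methods is decidable even without separability (Section 6).

## 2 Structured Perceptron

We use the bigram tagger. Each word has a set of allowed tags, called its dictionary. The feature map $\Phi$ counts tag bigrams and word–tag pairs, so a tag prefix $z$ for a sentence $x$ has score

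$$\mathbf w\cdot\Phi(x,z)=\sum_{i=1}^{|z|}\big(a(z_{i-1},z_i)+e(x_i,z_i)\big).$$

Here $z_0$ is a start symbol, and $a$ and $e$ are the *transition* and *emission* weights.

**Plain** beam search of width $b$ extends each hypothesis by each allowed tag and keeps the $b$ best candidates. **Merged** beam search, the dynamic programming version, first discards all but the best candidate ending in each tag. Both are greedy search when $b=1$. Ties are broken lexicographically by a fixed order on tags.

Training starts at $\mathbf w=\mathbf 0$ and passes repeatedly through the data in a fixed order. If search on $(x,y)$ returns $z\ne y$, the **standard update** adds $\Delta\Phi(x,y,z)=\Phi(x,y)-\Phi(x,z)$ to $\mathbf w$. Training **converges** if some pass makes no update. The next two definitions and the theorem are from Huang et al. (2012).

**Definition 1.** The **beam confusion set** contains all triples $(x,y',z')$ in which $y'$ is a prefix of the correct label of $x$ and $z'\neq y'$ is an allowed prefix of the same length. The **greedy confusion set** is the subset in which $y'$ and $z'$ differ only in their last tag.

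**Definition 2.** A confusion set has **margin** $\delta>0$ if some unit vector $\mathbf u$ satisfies $\mathbf u\cdot\Delta\Phi\ge\delta$ on all its triples. Its **diameter** $R$ is the maximum of $\|\Delta\Phi\|$. The data are **beam separable** if the beam confusion set has a positive margin. An update is **valid** if $\mathbf w\cdot\Delta\Phi\le0$.

**Theorem 1** (Huang et al., 2012). *A perceptron that makes only valid updates, on triples from a confusion set with margin $\delta$ and diameter $R$, makes at most $R^2/\delta^2$ updates.*

Early update uses the prefixes at the point where the correct hypothesis leaves the beam. It is valid, and for $b=1$ its triples lie in the greedy confusion set.

## 3 Separability is Not Enough

The example in Figure 1 of Huang et al. has correct label `N N V .` and counts the bigrams `N N` and `V .`. Comparing `N N` with `N V` gives $\Delta\Phi=(1,0)$, and comparing `N N V` with `N N N` gives $(-1,0)$. Thus even its greedy confusion set has no positive margin. To isolate the effect of the update, we use a task that is very easy to separate.

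**Definition 3.** A **copy dataset** has two tags, $+$ and $-$, both allowed for every word, with ties going to $+$. Each sentence begins with one of the words $\oplus,\ominus$, which occur nowhere else. All its correct tags are $+$ if it begins with $\oplus$, and $-$ if it begins with $\ominus$.

**Lemma 1.** *Every copy dataset is beam separable with margin $1/\sqrt2$. Early update with greedy search makes at most 8 updates on it.*

*Proof.* Give weight $1$ to the emissions $(\oplus,+),(\ominus,-)$ and the transitions $(+,+),(-,-)$. Give weight $-1$ to $(\oplus,-),(\ominus,+),(+,-),(-,+)$, and $0$ to all other features. This vector has norm $\sqrt8$. A correct prefix scores the maximum, 1, at each position, and a wrong prefix scores $-1$ at its first error. So the margin is $2/\sqrt8$. A greedy triple has four nonzero entries, each $\pm1$, so $R=2$ and Theorem 1 gives 8. □

Greedy search on such data depends only on the differences

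$$\sigma=a(z_0,+)-a(z_0,-),\qquad h(v)=e(v,+)-e(v,-),$$
$$\theta_+=a(+,+)-a(+,-),\qquad \theta_-=a(-,-)-a(-,+).$$

The first tag is $+$ exactly when $\sigma+h(x_1)\ge0$. Call a word $v$ **$+$-safe** if $h(v)\ge-\theta_+$, and **$-$-safe** if $h(v)<\theta_-$. After a tag $s$, greedy search repeats $s$ exactly when the next word is $s$-safe. We say that a sentence **derails** if its first word is tagged correctly and all the others wrongly.

**Lemma 2.** *When a $\oplus$-sentence of length $N+2$ derails, the standard update adds $N+2$ to $\theta_+$, subtracts $N$ from $\theta_-$, and adds 2 to $h(v)$ for each occurrence of $v$ after the first position. For a $\ominus$-sentence, $\theta_+$ and $\theta_-$ exchange roles and each occurrence subtracts 2. No other difference changes.*

*Proof.* The correct label has $N+1$ bigrams $(+,+)$. The prediction has one bigram $(+,-)$ and $N$ bigrams $(-,-)$. Each mistagged occurrence of $v$ raises $e(v,+)$ by 1 and lowers $e(v,-)$ by 1. The other case is symmetric. □

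| update | sentence | prediction | $\mathbf w\cdot\Delta\Phi$ | new $(\theta_+,\theta_-,h(q),h(r))$ |
|---|---|---|---|---|
| 1 | $Y$ | `+ + + +` | $0$ | $(-3,3,-4,-2)$ |
| 2 | $X$ | `- - - -` | $-28$ | $(0,0,-2,2)$ |
| 3 | $Y$ | `- + - -` | $-2$ | $(1,3,-2,0)$ |
| $2t+4$ | $X$ | `+ - - -` | $4t-5$ | $(2t+5,\ 2t+1,\ -2t,\ 2t+4)$ |
| $2t+5$ | $Y$ | `- + + +` | $4t-9$ | $(2t+3,\ 2t+5,\ -2t-4,\ 2t+2)$ |

*Figure 1: The standard update on $Y=\ominus\,r\,q\,q$ and $X=\oplus\,q\,r\,r$, for $t=0,1,2,\dots$. Every update from the tenth on is invalid.*

**Theorem 2.** *The standard update with greedy search does not converge on the copy dataset $(Y,X)$ of Figure 1.*

*Proof.* The first three rows are direct calculations. From update 2 onward, $\sigma=0$, $h(\oplus)=2$ and $h(\ominus)=-2$, so first words are tagged correctly. In the state $(2t+1,2t+3,-2t-2,2t)$, the word $q$ is not $+$-safe and $r$ is $-$-safe. So $X$ derails, and Lemma 2 gives row $2t+4$. Now $r$ is not $-$-safe and $q$ is $+$-safe. So $Y$ derails, which gives the state for $t+1$. □

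Each update repairs the error that caused it and sets up an error in the other sentence. Meanwhile $\theta_+$ and $\theta_-$ grow, so the interval of safe emission weights keeps widening. We next use this interval as unbounded memory.

## 4 Standard Update is Universal

### 4.1 Counter Machines and Register Rules

A counter machine has finitely many counters with values in $\mathbb N$ and finitely many instructions. An *increment* adds 1 to a counter and jumps. A *test* jumps to one label if its counter is zero, and otherwise decrements it and jumps to another. One label means halt. There is a fixed machine $U$ for which halting is undecidable, given the initial counter values as input (Minsky, 1967). We write $T\in\mathbb N\cup\{\infty\}$ for its running time on a given input.

**Definition 4.** Let $c\in\mathbb N^k$ be a vector of **registers** and let $d_1,\dots,d_k\in\mathbb Z^k$ be **rules**. A **serial** step adds $d_i$ to $c$ for the least $i$ with $c_i=0$. A **parallel** step adds $d_i$ for every $i$ with $c_i=0$. A run halts when no register is zero.

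**Lemma 3.** *There are fixed rules $d_i\in\{-2,\dots,1\}^k$ and $\hat d_i\in\{-3,\dots,3\}^k$, and a computable map from inputs of $U$ to vectors $c^{0}$, with the following property. The serial run of $d$ and the parallel run of $\hat d$ from $c^0$ coincide, stay in $\mathbb N^k$, and last exactly $T$ steps. The last register is zero until the run halts.*

*Proof.* Let $p$ be the current label. In this order, take:

- a *test register* $\mathbf 1[p\ne\ell]+(\text{the counter tested by }\ell)$ for each test $\ell$;
- a *label register* $\mathbf 1[p\ne\ell]$ for each instruction $\ell$;
- the register $\mathbf 1[p=\text{halt}]$.

At instruction $\ell$, the zero registers are the last one, the label register of $\ell$, and the test register of $\ell$ if $\ell$ tests a zero counter. At the halting label none is zero.

Each branch of each instruction changes the registers by a constant vector. Give each test register the vector of its zero branch, each label register the vector of its increment or decrement branch, and the last register $\mathbf 0$. The serial run then follows $U$. All entries lie in $[-2,2]$. An entry $+2$ would require leaving a test $\ell$ while incrementing its counter, which is impossible.

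To obtain $\hat d$, subtract from the rule of each test register the rule of the matching label register, and keep the other rules. □

Let $c^t$ be the registers after $t$ steps and let $C=\max_j c^0_j$. Then

$$0\le c^t_j\le C+t.\tag{1}$$

### 4.2 Greedy Search with Two Tags

Put $N=4k$, and let $K$ be an odd integer with $K\ge 2C+N+3$. The vocabulary consists of $\oplus,\ominus,f,f'$, the words $q_j,r_j$ for $1\le j\le k$, and $N$ *fillers*. Powers and products of words denote repetition and concatenation. Rule $i$ gets two sentences,

$$X_i=\oplus\ q_i\ r_i\prod_{j=1}^k r_j,\qquad\qquad Y_i=\ominus\ r_i\ q_i\prod_{j=1}^k q_j^{\,1-d_{ij}},$$

each padded on the right to length $N+2$ with distinct fillers. Three more sentences load the input:

$$I_1=\ominus\ (f')^{B}\prod_{j} q_j^{\,(K+1)/2-c_j^0},\qquad I_2=\oplus\ f^{K}\prod_j r_j^{\,(3K-N-3)/2},\qquad I_3=\ominus\ (ff')^{K}.$$

We choose $B$ so that $|I_1|=|I_2|$. It is positive because $3K-N-3\ge K+1$. The copy dataset is

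$$I_1,\ I_2,\ I_3,\ X_1,\dots,X_k,\ Y_1,\dots,Y_k.$$

**Definition 5.** The weights **encode step $t$** if

$$\theta_+=K+2t,\qquad \theta_-=3K+2t,\qquad h(q_j)=-\theta_++2c^t_j-1,\qquad h(r_j)=\theta_--N-3,$$

and moreover $\sigma=0$, $h(\oplus)=2$, $h(\ominus)=-2$, $h(f)=0$, $h(f')<0$, and $|h(o)|\le2t$ for every filler $o$.

**Lemma 4.** *In the first pass, $I_1,I_2,I_3$ each cause an update, after which the weights encode step 0.*

*Proof.* The sentence $I_1$ is tagged $+$ throughout. The update gives $\sigma=-2$ and $\theta_-=-\theta_+=|I_1|-1$. All words of $I_2$ still have $h=0$, so $I_2$ is tagged $-$ throughout. Since the lengths agree, this second update restores $\sigma=\theta_+=\theta_-=0$. Now $h(v)$ is twice the count of $v$ in $I_2$ minus twice its count in $I_1$.

In particular $h(f)=2K$ and $h(f')<0$, so $I_3$ is tagged $-(+-)^K$. The update adds $2K$ to $a(-,-)$ and subtracts $K$ from each of $a(-,+)$ and $a(+,-)$. It also subtracts $2K$ from $h(f)$. The resulting values are those of Definition 5. □

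**Lemma 5.** *Suppose the weights encode step $t$. Then $I_1,I_2,I_3$ and every $Y_j$ are tagged correctly, as is every $X_j$ with $c^t_j>0$. If some register is zero, then processing $X_1,\dots,X_k,Y_1,\dots,Y_k$ causes exactly two updates, after which the weights encode step $t+1$.*

*Proof.* First words are tagged correctly throughout, because derailing changes none of $\sigma,h(\oplus),h(\ominus)$. By (1) and the choice of $K$, we have $h(q_j)\le-4$ and $h(r_j)>0$. Hence:

- the words $q_j,r_j,f,f'$ and the fillers are $-$-safe;
- the words $r_j,f$ and the fillers are $+$-safe;
- $q_j$ is $+$-safe exactly when $c^t_j>0$.

This proves the first claim. It also shows that the first error is a derailing of $X_i$, where $i$ is least with $c^t_i=0$. By Lemma 2 the new values, marked with primes, satisfy $\theta'_+=\theta_++N+2$, $\theta_-'=\theta_--N>2t+2$, and

$$-\theta_+'<h'(q_j)<0,\qquad |h'(o)|\le2t+2,\qquad h'(r_i)=\theta'_-+1,\qquad h'(r_j)=\theta_-'-1\ \ (j\ne i).$$

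All of these words are now $+$-safe, and all except $r_i$ are $-$-safe. So the remaining $X_j$ are tagged correctly, and the next error is a derailing of $Y_i$.

Together, the two updates add 2 to each of $\theta_+$, $\theta_-$ and $h(r_j)$. They add $2d_{ij}-2$ to $h(q_j)$, and change each $h(o)$ by at most 2. The weights therefore encode step $t+1$. By the first claim, the remaining $Y_j$ are tagged correctly. □

**Theorem 3** (universality with greedy search). *From an input of $U$ one can compute a copy dataset, over a fixed vocabulary, on which the standard update with greedy search makes exactly $2T+3$ updates.*

*Proof.* By Lemmas 3, 4 and 5. □

**Corollary 1.** *On copy datasets, convergence of the standard update with greedy search is undecidable. No computable function of the dataset bounds the number of updates in the runs that converge.*

*Proof.* The first claim follows from Theorem 3. Given a computable bound, we could decide convergence by training until the run converges or exceeds the bound. □

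In particular, no separability condition that can be checked by an algorithm characterizes convergence of the standard update.

## 5 Beam Search of Any Width

With two tags, merged search of width 2 is exact, so one may suspect that Theorem 3 is peculiar to greedy search. We now treat an arbitrary fixed width $b\ge1$. The idea is to offer $b+1$ parallel tracks, so that the beam must drop one, and to let a register decide whether the correct track is dropped. Making the same error for every ordered pair of tracks keeps the weights symmetric.

### 5.1 Construction

Put $m=4k+2$ and $n=36k+17$. The tags are:

- the **tracks** $g\in G=\{0,\dots,b\}$;
- the **entry tags** $S_{g,\nu}$, for $g\in G$ and $1\le\nu\le n$;
- a tag $\bot$, which comes first in the tie-breaking order.

Each track or entry tag $s$ has an **anchor** word $[s]$ with dictionary $\{s\}$. The **open** words $v_{j,g}$, for $0\le j\le k$ and $g\in G$, have dictionary $G\cup\{\bot\}$.

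The training sentence is a concatenation of **segments**. A segment consists of an opening anchor $[S_{g,\nu}]$ or $[g]$, some open words, and the closing anchor $[g]$. All its open words have correct tag $g$.

For every rule $i$, every ordered pair of tracks $g\ne g'$ and every $\nu$, we include the **rule segment**

$$Q(i,g,g',\nu)=[S_{g,\nu}]\ \ v_{i,g}\,v_{i,g'}\ \ (v_{0,g}\,v_{0,g'})^m\ \ P\ \ [g].$$

The string $P$ is empty for $\nu>1$, and for $\nu=1$ it is

$$P=v_{0,g}\prod_{j=1}^k v_{j,g}^{\,3+\hat d_{ij}}\ v_{j,g'}^{\,4}.$$

A rule segment has at most $18k+7$ open words. We also include **loading segments** of the form $[g]\,v\,[g]$, with $v$ open, which are chosen in Lemma 8. The order of the segments is arbitrary.

**Lemma 6.** *Every such sentence is beam separable with margin $((b+1)(n+1))^{-1/2}$.*

*Proof.* Put weight 1 on the transitions $(S_{g,\nu},g)$ and $(g,g)$, and 0 elsewhere. The transition into an opening anchor is the same for all hypotheses. At every other position the correct label scores the maximum, 1. A wrong prefix scores 0 at its first error. Normalizing gives the claim. □

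### 5.2 Decoding

**Definition 6.** A weight vector is **balanced**, with parameters $A,\theta,\sigma,h_0,\dots,h_k$, if the following conditions hold.

(a) For all tracks $g\neq g'$ and all $\nu,j$,
$$a(g,g)=A,\qquad a(g,g')=A-\theta,$$
$$a(S_{g,\nu},g)-a(S_{g,\nu},g')=\sigma,\qquad e(v_{j,g},g)-e(v_{j,g},g')=h_j.$$

(b) Every weight involving $\bot$ is at most 0. Each row $a(g,\cdot)$, $a(S_{g,\nu},\cdot)$ and $e(v_{j,g},\cdot)$ has a nonnegative average over $G$.

(c) $h_0>0$, $|\sigma|\le h_0$, $|h_j|\le h_0$ for all $j$, and $\theta\ge nh_0$.

**Lemma 7.** *Let $\mathbf w$ be balanced, with $\sigma+h_i\ne0$ for $1\le i\le k$. If $\sigma+h_i<0$, then plain and merged search of width $b$ both assign $g'$ to every open word of $Q(i,g,g',\nu)$. They tag all other words correctly.*

*Proof.* We begin with two bounds. By (b), $A-\theta b/(b+1)\ge0$, so $A-\theta/2\ge0$. Hence every transition within $G\cup\{\bot\}$, other than the repetition of a track, has weight at most $A-\theta/2$. Also by (b), the weight of $\bot$ in a row is at most that of the best track. So in an emission row or an entry row, no allowed tag exceeds any track by more than $h_0$.

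In a rule segment, call a tagging of the positions after the opening anchor *straight* if it repeats one track, and *crooked* otherwise. Compare a crooked and a straight tagging of the same length, at least 2. The crooked one gains at most $h_0$ on the entry transition and on each open word. It gains nothing on later transitions, and loses at least $\theta/2$ on one of them. Since $(18k+8)h_0<\theta/2$,

$$\text{every such crooked tagging scores less than every straight one.}\tag{2}$$

We now show by induction that, after each segment, the beam has a unique best hypothesis and that this hypothesis is tagged as claimed. An opening anchor adds the same score to all hypotheses. So after the opening anchor of the next segment there is a unique best hypothesis $\pi$, and all hypotheses end in the same tag. In merged search, $\pi$ is the only one.

*Case 1: a rule segment with $\sigma+h_i<0$.* At $v_{i,g}$, the $b$ extensions of $\pi$ by tracks other than $g$ have equal scores and beat the extension by $g$. They are therefore above the average over tracks, so by (b) they beat the extension by $\bot$. They also beat all extensions of other hypotheses. They end in distinct tags, so they fill the beam. By (2), their straight extensions fill it at every later open word.

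At the closing anchor all $b$ hypotheses receive the same increment. For a track $g''\notin\{g,g'\}$, the score of track $g'$ minus that of track $g''$ is the sum of $h_j$ over all occurrences of words $v_{j,g'}$ in the segment. This is at least $mh_0-(4k+1)h_0>0$. So track $g'$ is uniquely best.

*Case 2: a rule segment with $\sigma+h_i>0$.* At $v_{i,g}$, the extension of $\pi$ by $g$ beats the other tracks, hence also $\bot$, and is uniquely best. Let $\mathcal B$ be the beam at this point.

At each later position of the segment, (2) shows that $\pi g\cdots g$ beats every crooked candidate. There are at most $b$ straight candidates, since each member of $\mathcal B$ has at most one straight extension. In merged search, no other straight candidate ends in $g$. So $\pi g\cdots g$ is neither pruned nor merged away. At the closing anchor every straight candidate uses track $g$, and the one extending $\pi$ is uniquely best.

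*Case 3: a loading segment $[g]\,v\,[g]$.* Since $\theta/2>h_0$, the extension of $\pi$ by $g$ is uniquely best at $v$. Its closing transition has the largest possible weight, $A$, so it remains uniquely best. □

### 5.3 Learning

Let $H=(b+1)C+kb+1$. Let $F_t\ge t$ be the total number of rule applications in the first $t$ steps of the parallel run.

**Lemma 8.** *One can compute loading segments such that, for every integer $0\le t\le T$, the first $t+1$ passes each make an update and leave balanced weights with*

$$\sigma=kb+(b+1)F_t,\qquad h_0=H+(b+1)F_t,\qquad \sigma+h_j=(b+1)c^t_j-1\quad(1\le j\le k).\tag{3}$$

*Proof.* By (1), the equations (3) imply $0\le\sigma<h_0$ and

$$-h_0\le-\sigma-1\le h_j\le(b+1)(C+t)\le h_0\qquad(1\le j\le k).$$

So of condition (c), only $\theta\ge nh_0$ needs checking.

*The first pass.* At $\mathbf w=\mathbf 0$, every open word is tagged $\bot$. The update subtracts only features involving $\bot$, and adds the correct features that touch an open word. Thus (b) holds. If the multiset of segments is invariant under permutations of $G$, then (a) holds as well. Each entry tag opens $kb$ segments, so $\sigma=kb$.

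The set of rule segments is invariant, and so are the following two blocks of loading segments:

- the segments $[g]\,v_{j,g}\,[g]$ for all $g$, which add 1 to $h_j$ and 2 to $\theta$;
- the segments $[g]\,v_{j,g'}\,[g]$ for all $g\ne g'$, which subtract 1 from $h_j$ and add $2b$ to $\theta$.

Use these blocks to give each of $h_0,\dots,h_k$ its value in (3) for $t=0$. Then add opposite pairs of blocks until $\theta\ge nH$.

*Later passes.* Suppose the claim holds for some $t<T$. By (3), $\sigma+h_i$ is negative if $c_i^t=0$ and positive otherwise. By Lemma 7, the mistagged segments are exactly those of the rules $i$ with $c^t_i=0$, and there is at least one such rule. The update is a sum over segments. We compute the contribution of one such rule, summed over all $g,g',\nu$.

- *Entry transitions.* Each $a(S_{g,\nu},g)$ gains $b$ and each $a(S_{g,\nu},g')$ loses 1. So $\sigma$ gains $b+1$.
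- *Transitions between open words.* The contributions of $Q(i,g,g',\nu)$ and $Q(i,g',g,\nu)$ cancel, because these segments have equal length.
- *Closing transitions.* Each $a(g,g)$ gains $nb$ and each $a(g',g)$ loses $n$. So $\theta$ gains $n(b+1)$.
- *Emissions.* Let $\gamma_j$ be the count of $v_{j,g}$ minus the count of $v_{j,g'}$ in $Q(i,g,g',\nu)$, summed over $\nu$. Then $\gamma_0=1$, and $\gamma_j=\hat d_{ij}-1$ for $j\ge1$. Each $e(v_{j,g},g)$ gains $b\gamma_j$ and each $e(v_{j,g},g')$ loses $\gamma_j$. So $h_j$ gains $(b+1)\gamma_j$.

These changes preserve the form (a), the row averages, the weights involving $\bot$, and the difference $\theta-nh_0$. They add $b+1$ to $h_0$ and $(b+1)\hat d_{ij}$ to $\sigma+h_j$ for $j\ge1$. Summing over the applied rules gives (3) for $t+1$. □

**Theorem 4** (universality with beam search). *For every $b\ge1$ there is a fixed bigram tagger, with $O(b)$ tags and words, that has the following property. From an input of $U$ one can compute a single sentence on which the standard update with plain or merged search of width $b$ makes exactly $T+1$ updates. The sentence is beam separable with a margin depending only on $b$. Hence convergence is undecidable.*

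*Proof.* Apply Lemmas 6 and 8. If $T$ is finite, then after $T+1$ updates every $\sigma+h_i$ is positive, and the sentence is tagged correctly by Lemma 7. □

In practice one usually decodes with the average of the weight vectors (Collins, 2002). This does not avoid the problem.

**Corollary 2.** *In Theorem 4, if $U$ halts, the averaged weights tag the sentence correctly after all sufficiently late passes. Otherwise they never do.*

*Proof.* Balanced vectors form a convex set, so the averages are balanced. If $U$ halts, they tend to the final vector. Then eventually every $\sigma+h_i$ is positive, and Lemma 7 applies.

If $U$ does not halt, the last register is always zero, so every average has $\sigma+h_k=-1$. Suppose the correct prefix survives to the opening anchor of a segment of rule $k$. At the next word, $b$ of its extensions, with distinct last tags, beat the correct extension. So the correct label is pruned. □

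## 6 What Restores Convergence?

### 6.1 Larger Margins

Our constructions already have margins bounded away from zero. It is natural to ask whether a still larger margin, relative to the diameter, would help. For this question we allow arbitrary feature maps on prefixes, as Theorem 1 does.

**Theorem 5.** *Let $\delta$ and $R$ refer to the beam confusion set, and fix any beam width.*

1. *If $\delta/R>1/\sqrt2$, the standard update makes at most one update.*
2. *For every $\rho<1/\sqrt2$, its convergence is undecidable on instances with integer features and $\delta/R\ge\rho$.*

*Proof.* 1. Take the difference vectors $\Delta,\Delta'$ of two triples in the confusion set. Each has a component of at least $\delta$ along $\mathbf u$, and an orthogonal component of norm at most $\sqrt{R^2-\delta^2}$. So $\Delta\cdot\Delta'\ge2\delta^2-R^2>0$. After one update, $\mathbf w$ is such a vector. Every correct prefix then strictly beats all its competitors, and search makes no further errors.

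2. Take the sentence of Theorem 4, with diameter $R_0$, and add two features. For a positive integer $\Lambda$, the first equals $-\Lambda$ on wrong proper prefixes and the second equals $-\Lambda$ on wrong complete labels. Both are zero otherwise. The unit vector with weight $1/\sqrt2$ on each gives

$$\frac{\delta}{R}\ge\frac{\Lambda/\sqrt2}{\sqrt{\Lambda^2+R_0^2}},$$

which exceeds $\rho$ for large $\Lambda$.

The standard update never changes the first new weight, and keeps the second nonnegative. The new features thus affect only the last search step, where they penalize all wrong labels equally. The first pass is unchanged, since $\mathbf w=\mathbf 0$. In each later pass, the correct label either wins already or is pruned before the last step (Lemma 7, Case 1). So every prediction is the same as in Theorem 4. □

### 6.2 Valid Updates

For contrast, we record a direct consequence of the perceptron cycling theorem (Block and Levin, 1970). It states that if $\mathbf w_{t+1}=\mathbf w_t+\Delta_t$, where the $\Delta_t$ come from a finite subset of $\mathbb R^d$ and $\mathbf w_t\cdot\Delta_t\le0$, then the sequence $\mathbf w_t$ is bounded.

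**Corollary 3.** *Consider a method that makes only valid updates, each computed deterministically from the current weights and example. Its convergence is decidable on all finite tagging datasets with integer features, whether or not they are separable.*

*Proof.* The weights are bounded integer vectors. So simulation reaches either a pass without updates or a repetition of the weights at the start of a pass. If a repetition comes first, the run is periodic and never converges. □

This covers early and max-violation update. The undecidability in Sections 4 and 5 therefore depends on invalid updates.

## 7 Related Work and Discussions

The framework and the separability conditions are due to Huang et al. (2012), whose Theorem 3 gives non-convergence under ordinary separability. The closest other result is by Kulesza and Pereira (2007). They show that the perceptron with loopy belief propagation can fail even when some weights make that inference method correct. Xu and Fern (2007) give a counterexample to a convergence claim for beam search learning, introduce margins that restore convergence, and study the complexity of finding consistent weights. In our instances consistent weights are explicit, and the hard problem is to predict what training will do. To our knowledge, the convergence of the standard update on beam-separable tagging data had not been settled.

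On the positive side, Dror and Reichart (2016) allow non-violations within an update, provided that their weighted combination with the other terms is still a violation. Negrinho, Gormley and Gordon (2018) prove regret bounds for training that continues after the correct hypothesis is pruned, using losses on the candidates of each beam. Neither guarantee covers the standard update with beam search.

Simulating computation by a learning algorithm is an established idea. Chatziafratis, Roughgarden and Wang (2019) encode polynomial-space computation in online gradient descent. Andrade, Frongillo and Piliouras (2022) prove that continuous-time replicator dynamics are Turing complete. Our Lemma 3 is a routine encoding, in the style of Conway's (1987) FRACTRAN and of the esoteric language known as the Waterfall Model. What is new here is obtaining unbounded memory from search errors, starting from zero weights, with bigram features and beam-separable data.

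These are worst-case results, and they make no claim about natural corpora. Theorem 3 uses a fixed order of examples. Theorem 4 removes this dependence but uses a tag dictionary. Its number of tags is optimal up to a constant factor for merged search, which is exact with at most $b$ tags. We do not know whether $b+1$ tags without a dictionary suffice for $b\ge2$.

## 8 Conclusions

We have compared standard and valid updates under the same separability assumption. On a two-tag task that early update learns within 8 updates, the standard update can simulate a universal machine. Its convergence is undecidable at every beam width, and shuffling and averaging do not remove the difficulty. For general features, a margin guarantees convergence only near the point where a single update solves the problem, with the threshold at $\delta/R=1/\sqrt2$.
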